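# Learning Probabilistic Decision Lists by Choosing Extreme Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kearns and Schapire that probabilistic decision lists with $\omega$-converging probabilities can be learned in polynomial time under every distribution. Our algorithm repeatedly chooses, from the rules that the sample does not refute, one whose probability is farthest from $\omega$. Such a rule can err in only one direction, so its absolute error equals the magnitude of its signed error, which the sample has already shown to be small. The proof uses one application of Hoeffding's inequality and needs no separate treatment of rare events. Small modifications improve the original sample bound and remove the assumption that $\omega$ is known.

## 1 Introduction

A nurse assesses patients by going down a checklist. A patient with the first symptom needs urgent care 90% of the time; failing that, a patient with the second needs it 60% of the time; and so on, with the risk falling at each line.

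A mail filter also goes down a checklist. Its first lines identify messages that are almost surely junk or almost surely genuine, and each later line is closer to a coin toss.

In both situations, the probability of an outcome is set by the first test that succeeds, and the probabilities draw steadily closer to some value $\omega$, which is $0$ for the nurse and $1/2$ for the filter. An observer sees only cases and their yes-or-no outcomes, and would like to recover the probabilities.

Kearns and Schapire [6] introduced *probabilistic concepts* to study such problems. Their paper is chiefly concerned with efficient algorithms, and we take as its main result Theorem 3.2, which says that checklists of this kind can be learned in polynomial time under any distribution. Three of its four other learnability theorems can be derived from this one, as we show in Section 3.3.

Their algorithm follows Rivest's greedy method [9]. It estimates the conditional probability of a positive label under each remaining test, and selects the estimate farthest from $\omega$. Conditional probabilities cannot be estimated on rare events, so the algorithm has a second branch for rare tests. The analysis therefore controls two families of estimates, one with multiplicative and one with additive Chernoff bounds. For a test that is not rare, it shows that the target lies *approximately* on one side of the selected estimate, and a further averaging argument turns this into a bound on the conditional probability of a large error. Finally, the two kinds of tests are recombined.

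We change the selection rule. Call a rule *plausible* if its signed error, averaged over the whole sample, is small. We select the plausible rule whose probability is farthest from $\omega$. The next rule of the target list is always plausible, so the target lies *exactly* on one side of the selected probability, and there is no cancellation in the signed error. The conditional estimates, the multiplicative bounds, the branch for rare tests and the averaging argument all become unnecessary.

Several ingredients are borrowed. The greedy construction, and its analysis through the first unused rule of the target, are Rivest's. Ranking by distance from $\omega$, the family of sets in our union bound, and the idea of exploiting one-sidedness come from Kearns and Schapire. Testing unconditional averages to an additive tolerance is standard in Kearns's statistical query model [5], and Bun and Fang [2] likewise score deterministic rules by unnormalized error counts. Choosing the most extreme value consistent with the data is the principle of optimism from the bandit literature [1, 7]. Our contribution is the observation that this choice makes the one-sidedness exact. Lists with decreasing probabilities have also been studied by Wang and Rudin [11], using Bayesian methods, and by Goessling and Kang [3], experimentally. The only earlier proof of the full theorem that we know is the original one.

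Section 2 gives the definitions, and Section 3.1 contains the entire proof. The remaining sections are supplements. We reduce the sample size, derive the three other theorems, and treat unknown $\omega$, a case left open in [6]. We close with a short version of the proof of that paper's lower bound on sample size.

## 2 The learning model

We use the model of [6]. A *p-concept* on a domain $X$ is a measurable function $c : X \to [0,1]$. The learner receives independent examples $(x,b)$, where $x$ has an unknown and arbitrary distribution $D$, and $b\in\{0,1\}$ satisfies $\mathbf{E}[b \mid x] = c(x)$. A hypothesis $h:X\to[0,1]$ is an *$(\epsilon,\gamma)$-good model of probability* if
$$\mathbf{Pr}_{x\in D}\big[\,|h(x)-c(x)|>\gamma\,\big]\le\epsilon .$$
By Markov's inequality, it suffices that $\int |h-c|\,dD\le\epsilon\gamma$, or that $\int (h-c)^2\,dD\le\epsilon\gamma^2$. An algorithm *learns a class with a model of probability* if, for every target $c$ in the class, every $D$, and all inputs $\epsilon,\gamma,\delta\in(0,1]$, it outputs such an $h$ with probability at least $1-\delta$.

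### 2.1 Probabilistic decision lists

A *basis* $\mathcal F_n$ is a set of Boolean functions on $\{0,1\}^n$, called *tests*, that includes the constant function $1$. A *rule* is a pair $(f,r)$ with $f\in\mathcal F_n$ and $r\in[0,1]$. A *probabilistic decision list* is a sequence of rules $(f_1,r_1),\dots,(f_k,r_k)$ with $f_k\equiv 1$. Its value at $x$ is $r_i$, where $i$ is the least index with $f_i(x)=1$. The list has *$\omega$-converging probabilities* if
$$|r_1-\omega|\ge|r_2-\omega|\ge\dots\ge|r_k-\omega| .$$

### 2.2 Hoeffding's inequality

**Lemma 2.1 (Hoeffding [4])** *Let $\hat\mu$ be the average of $m$ independent copies of a random variable that has mean $\mu$ and takes values in an interval of length $1$. For $\tau>0$, each of the events $\hat\mu\ge\mu+\tau$ and $\hat\mu\le\mu-\tau$ has probability at most $e^{-2m\tau^2}$.*

## 3 An efficient algorithm: Choosing extreme rules

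For $A\subseteq X$ and $r\in[0,1]$, define the *bias* of the prediction $r$ on $A$, and its estimate from a sample $(x_1,b_1),\dots,(x_m,b_m)$, by
$$B(A,r)=\int_A (c-r)\,dD=\mathbf E\big[(b-r)\mathbf 1_A(x)\big],\qquad \hat B(A,r)=\frac1m\sum_{i:\,x_i\in A}(b_i-r).$$
Note that we divide by $m$, however few of the examples fall in $A$.

### 3.1 The main theorem

**Theorem 3.1 (Kearns and Schapire [6, Theorem 3.2])** *Suppose that $\omega\in[0,1]$ and a basis $\mathcal F_n$ are known. Then probabilistic decision lists over $\mathcal F_n$ with $\omega$-converging probabilities can be learned with a model of probability. The running time is polynomial in $1/\epsilon$, $1/\gamma$, $\log(1/\delta)$, $n$, $s=|\mathcal F_n|$ and the maximum time needed to evaluate a test.*

---

**Input:** $\omega$, the basis $\mathcal F_n$, parameters $\epsilon,\gamma,\delta$, and access to examples

**Output:** a probabilistic decision list $L$

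**Procedure:**

1. Set $\tau=\epsilon\gamma/(2s)$ and draw $m=\lceil \ln(2^{s+2}s/\delta)/(2\tau^2)\rceil$ examples. Let $L$ be empty.
2. For each test $f$ not in $L$, let $A_f$ be the set of instances that satisfy $f$ and no test in $L$. Call a rule $(f,r)$ *plausible* if $|\hat B(A_f,r)|\le\tau$.
3. Append to $L$ a plausible rule $(f,r)$ that maximizes $|r-\omega|$.
4. If $f\equiv1$, output $L$. Otherwise return to step 2.

**Figure 1:** Learning a list by choosing the most extreme plausible rule.

---

**Proof:** The algorithm appears in Figure 1. If $A_f$ contains $N$ examples, $P$ of them positive, then $(f,r)$ is plausible exactly when $|P-rN|\le\tau m$. These values of $r$ form a nonempty closed subinterval of $[0,1]$, so step 3 need only compare at most $2s$ endpoints. There are at most $s$ iterations, and the time bound follows.

Each set $A_f$ that could ever arise is determined by $f$ and a subset of $\mathcal F_n$, so it belongs to a fixed family of at most $s2^s$ sets. By Lemma 2.1, except with probability $4s2^se^{-2m\tau^2}\le\delta$, we have
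$$|\hat B(A,r)-B(A,r)|\le\tau \tag{1}$$
for every $A$ in this family and both $r\in\{0,1\}$. Assume that this happens. Since $\hat B-B$ is affine in $r$, inequality (1) then holds for all $r\in[0,1]$.

Fix an iteration, and let $(f,r)$ be the rule it chooses. Let $(f_j,r_j)$ be the first rule of the target list whose test is not in $L$ when the iteration begins. There is such a rule, since the constant test has not been used. An instance that satisfies no test in $L$ fails $f_1,\dots,f_{j-1}$, so its value under $c$ is one of $r_j,\dots,r_k$, and is $r_j$ if it satisfies $f_j$. In particular $B(A_{f_j},r_j)=0$, so $(f_j,r_j)$ is plausible by (1). The convergence of the probabilities and the choice in step 3 now give
$$|c(x)-\omega|\le|r_j-\omega|\le|r-\omega|\qquad\text{for all }x\in A_f. \tag{2}$$
Hence $c\le r$ throughout $A_f$ if $r\ge\omega$, and $c\ge r$ throughout $A_f$ if $r\le\omega$. Since $c-r$ does not change sign on $A_f$,
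$$\int_{A_f}|c-r|\,dD=|B(A_f,r)|\le|\hat B(A_f,r)|+\tau\le2\tau. \tag{3}$$

The sets $A_f$ chosen in the successive iterations partition the domain, and on each of them the output hypothesis $h$ equals the chosen $r$. Summing (3) gives $\int|h-c|\,dD\le2s\tau=\epsilon\gamma$. Thus $h$ is an $(\epsilon,\gamma)$-good model of probability. ■

It is instructive to see what has become of the rare tests. If $A_f$ contains almost no examples, then every $r$ is plausible, and the algorithm may choose a value far from the truth. Inequality (3) covers this choice like any other, and charges it at most $2\tau$.

### 3.2 A smaller sample

The algorithm of [6] uses $\lceil (32s/(\epsilon^3\gamma^2))\ln(2^{s+2}s/\delta)\rceil$ examples. Up to constants, Figure 1 saves a factor of $1/\epsilon$ and loses a factor of $s$. The loss disappears if the tolerance depends on the set being tested. For this we use Okamoto's inequality [8]: if $\hat p$ is the frequency, in $m$ independent trials, of an event of probability $p$, then for every $\eta>0$,
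$$\mathbf{Pr}\big[\,|\sqrt{\hat p}-\sqrt p\,|>\eta\,\big]\le2e^{-m\eta^2}.$$

**Theorem 3.2** *In Theorem 3.1, a sample of size $m=\lceil (25s/(\epsilon^2\gamma^2))\ln(2^{s+2}s/\delta)\rceil$ suffices.*

**Proof:** Let $\hat D(A)$ be the fraction of the sample in $A$. In step 2, replace $\tau$ by $\tau(A_f)$, where
$$\tau(A)=\frac{\epsilon\gamma}{4}\Big(\hat D(A)+\frac1s\Big).$$
Put $\eta=\epsilon\gamma/(5\sqrt s)$. Each of $B(A,0)$ and $-B(A,1)$ is the probability $p$ of an event whose frequency $\hat p$ is at most $\hat D(A)$. Except with probability $4s2^se^{-m\eta^2}\le\delta$, all these events satisfy $|\sqrt{\hat p}-\sqrt p\,|\le\eta$. Since $2\sqrt{\hat p/s}\le\hat p+1/s$, they then satisfy
$$|\hat p-p|\le2\eta\sqrt{\hat p}+\eta^2\le\frac{\epsilon\gamma}5\Big(\hat p+\frac1s\Big)+\frac{\epsilon\gamma}{25s}\le\tau(A).$$
This is (1) with $\tau(A)$ in place of $\tau$, and (2) and (3) follow as before. The sum of $2\tau(A)$ over a partition into at most $s$ sets is at most $\epsilon\gamma$. ■

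### 3.3 Three other classes

The next corollary recovers Theorems 3.3, 4.2 and 3.1 of [6], in that order. Its last part uses the fact that our proof is valid for a finite basis on any domain.

**Corollary 3.3** *The following classes can be learned with a model of probability in polynomial time:*

1. *the p-concepts $\alpha M$, where $\alpha\in[0,1]$ and $M$ is a conjunction of literals;*
2. *for fixed $k$, the p-concepts on $\{0,1\}^n$ that depend on only $k$ variables;*
3. *the nondecreasing p-concepts on $\mathbb R$.*

**Proof:** For the first class, list the rule $(\neg\ell,0)$ for each literal $\ell$ of $M$, and then $(1,\alpha)$. This list has $1$-converging probabilities.

For the second, list the $2^k$ assignments to the relevant variables in decreasing order of the value of $c$, and then $(1,0)$. This list has $0$-converging probabilities, and its basis consists of the $O(n^k)$ conjunctions of at most $k$ literals.

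For the third, put $\alpha=\epsilon\gamma/2$ and $K=\lceil2/\alpha\rceil$, and draw $t=\lceil K\ln(2K/\delta)\rceil$ instances $z_i$. They cut $\mathbb R$ into *pieces*, namely the points $z_i$ and the open *gaps* that remain. We may regard $z_i$ as the image of a uniform $u_i\in(0,1)$ under the quantile function of $D$. A gap of weight more than $\alpha$ pulls back to an interval of length more than $2/K$ containing no $u_i$, so some interval $((j-1)/K,j/K)$ contains no $u_i$. This has probability at most $Ke^{-t/K}\le\delta/2$. Assume, then, that every gap has weight at most $\alpha$.

On each piece, let $\bar c$ be the $D$-average of $c$ there, or any value of $c$ there if the piece has weight zero. The oscillations of $c$ on the gaps sum to at most $1$, so $\int|c-\bar c|\,dD\le\alpha$. Reading the pieces from right to left exhibits $\bar c$ as a list with $0$-converging probabilities over the tests $x>z_i$, $x\ge z_i$ and $1$. With this basis, our algorithm sees only the piece and the label of each example, and their joint distribution is the same for $c$ as for $\bar c$. Run on fresh examples with parameters $\epsilon/2,\gamma,\delta/2$, it therefore achieves $\int|h-\bar c|\,dD\le\alpha$ with probability at least $1-\delta/2$. Then $\int|h-c|\,dD\le\epsilon\gamma$. ■

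## 4 Hypothesis testing and unknown $\omega$

Kearns and Schapire ask whether their theorem remains true when $\omega$ is not given. Inequality (2) changes little when $\omega$ is perturbed. We can therefore try a grid of values and choose among the results by quadratic loss, using the testing method of [6, Section 4].

**Theorem 4.1** *Theorem 3.1 holds even if the learner does not know $\omega$.*

**Proof:** Put $\beta=\epsilon\gamma^2/4$ and $K=\lceil4/\beta\rceil$. Draw one sample as in Figure 1, with $\tau=\beta/(2s)$ and with $\delta/2$ in place of $\delta$. Run the algorithm on it with each $\omega'\in\{1/K,2/K,\dots,1\}$ in place of $\omega$. With probability at least $1-\delta/2$, inequality (1) holds throughout.

Consider a run with $|\omega'-\omega|\le\beta/4$. In each iteration $(f_j,r_j)$ is still plausible, so for $x\in A_f$,
$$|c(x)-\omega'|\le|r_j-\omega|+\beta/4\le|r_j-\omega'|+\beta/2\le|r-\omega'|+\beta/2 .$$
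Let $\sigma=1$ if $r\ge\omega'$, and $\sigma=-1$ otherwise. On $A_f$ we have $\sigma(r-c)\ge-\beta/2$, and hence $|r-c|\le\sigma(r-c)+\beta$. Thus $\int_{A_f}|r-c|\,dD\le2\tau+\beta D(A_f)$. Summing, the output of this run satisfies
$$\int(h-c)^2\,dD\le\int|h-c|\,dD\le2\beta.$$

For every hypothesis $h$, the quadratic loss is
$$\mathbf E\big[(h(x)-b)^2\big]=\int(h-c)^2\,dD+\int c(1-c)\,dD,$$
and the last term does not depend on $h$. By Lemma 2.1, a fresh sample of size $\lceil\ln(4K/\delta)/(2\beta^2)\rceil$ estimates the losses of all $K$ outputs to within $\beta$, with probability at least $1-\delta/2$. The output with the least estimated loss then has $\int(h-c)^2\,dD\le4\beta=\epsilon\gamma^2$. ■

## 5 The lower bound on sample size

A class $\mathcal C$ *$w$-shatters* the pairs $(x_1,r_1),\dots,(x_d,r_d)$ if, for each $v\in\{0,1\}^d$, some $c_v\in\mathcal C$ satisfies $c_v(x_i)>r_i+w$ whenever $v_i=1$ and $c_v(x_i)<r_i-w$ whenever $v_i=0$.

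Kearns and Schapire derive a lower bound from this property by summing over all samples and targets. The proof below rests on the same two facts as theirs: there are only $2^m$ label sequences, and few strings lie close to a given one. We claim only a shorter presentation, based on the familiar device of guessing a short message at random. Simon [10] gives bounds with a sharper dependence on $\epsilon$ and $\gamma$ in terms of related dimensions.

**Theorem 5.1 (Kearns and Schapire [6, Theorem 6.1])** *Suppose that $\mathcal C$ $w$-shatters $d\ge1$ pairs, that $\gamma\le w$, and that $\epsilon+\delta\le1/8$. If an algorithm, possibly randomized, learns $\mathcal C$ with a model of probability from $m$ examples, then $m\ge d(\log_2e)/8$.*

**Proof:** Let $D$ be uniform on $x_1,\dots,x_d$, and let the target be $c_v$ for a uniformly random $v$. Given the output $h$, set $u_i=1$ if $h(x_i)>r_i$ and $u_i=0$ otherwise. If $u_i\ne v_i$, then $|h(x_i)-c_v(x_i)|>\gamma$. So with probability at least $7/8$, the strings $u$ and $v$ differ in at most $d/8$ places. Call this event a success.

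Now replace the labels by independent fair coin flips. Whatever the outcome of the original experiment, the flips reproduce its labels with probability $2^{-m}$, so success still has probability at least $(7/8)2^{-m}$. But $u$ is now independent of $v$, so by Lemma 2.1 success has probability at most $e^{-2d(3/8)^2}$. Since $\ln(8/7)<5/32$, we obtain
$$m\ln2\ge 9d/32-\ln(8/7)\ge d/8 .$$
■

## 6 Conclusions and open problems

A sample readily reveals the signed error of a rule, while a good model of probability requires small absolute error. For the most extreme plausible rule these have the same magnitude, and the theorem of Kearns and Schapire follows by summing over the rules.

Their question about arbitrary probabilistic decision lists is not settled here. The first unused rule of such a list is still plausible, but its probability no longer bounds those that follow, so the first inequality of (2) fails. An intermediate case may be more tractable. Suppose that each $r_j$ is either the largest or the smallest of $r_j,\dots,r_k$. Our argument then applies, in every iteration, to either the highest or the lowest plausible rule. Can a learner efficiently decide which of the two to take?
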